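\documentclass[10pt,reqno]{amsart}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\Orb}{\mathcal O}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fH}{\mathfrak H}
\newcommand{\fK}{\mathfrak K}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sk}{\operatorname{sk}}
\newcommand{\fin}{\hfill$\blacklozenge$}

\begin{document}
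\title[Nonlinear Mixtures With Memory]{Blind Source Separation of Nonlinear Mixtures With Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind source separation seeks the independent components of a signal $S$ from a mixture $X=f(S)$ with $f$ unknown. We let $f$ be a nonlinear dynamical system with hidden state, and prove two Darmois--Skitovich theorems for this setting. For smooth sources with non-degenerate initial derivatives, every invertible analytic causal transformation that preserves independence is a constant orthogonal matrix placed between two banks of single-channel filters. Such a source is therefore identifiable if and only if no two of its components can be filtered into Gaussian processes with the same covariance. For non-degenerate sources of a common finite smoothness, the same holds for mixing by controlled differential equations, unless three components fluctuate like Brownian motion. At that point the rotation of a rigid body gives a new ambiguity. As consequences we obtain robustness in the weak topology, separation from finitely many signature moments, and identifiability under unknown sensor clocks.
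\end{abstract}
\maketitle

\section{Introduction}
\noindent
In Blind Source Separation (BSS), an unseen signal is to be recovered from an unknown transformation of it. When a physical system performs the transformation, its output depends on the whole history of its input, and the task becomes:
\begin{equation}\label{eq:problem}
\text{recover $S$ from $X=f(S)$, where $X_t$ is an unknown function of $(S_s)_{s\le t}$.}
\end{equation}
The usual prior assumption is that the components of $S$ are independent. If $f$ is a matrix, the theorem of Darmois and Skitovich \cite{Dar,Ski} then gives a complete answer, formulated by Comon \cite{Com} as Independent Component Analysis (ICA): apart from order and scale, the only ambiguity is a rotation of Gaussian components. For a nonlinear function of a random vector, independence is far too weak \cite{HP}. Temporal structure restores identifiability for many sources, provided that $X_t$ is a function of $S_t$ alone \cite{HM,SO,Hal}.

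Schell \cite{Sch} asked what remains of ICA when its idealisations fail. He studied interacting sources, nonlinear propagation and asynchronous sensors, and used signature moments to show that linear ICA tolerates small amounts of each. Strongly nonlinear mixtures were left to future work \cite[Sect.~6.4]{Sch}. His leading example suggests a larger question.

\begin{example}[A Cocktail Party With Memory]\label{ex:party}
Suppose that the $d$ speakers of \cite[Example~1.1]{Sch} are driven by independent signals $S^1,\dots,S^d$. Each speaker also reacts to what the others have said. The room responds to their voices with nonlinear reverberation, and each microphone runs on its own clock. The first two effects combine into a system with unobserved internal state, which takes $S$ as its input. None of the three need be small. Do the recordings still determine each $S^i$, up to a distortion of that signal alone? \fin
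\end{example}

Existing theory for \eqref{eq:problem} restricts the form of the memory or adds side information. Linear filters are treated in \cite{YW}, and linear filters followed by componentwise distortions in \cite{CJ}. In discrete time, Morioka, H\"alv\"a and Hyv\"arinen \cite{MHH} identify the innovations of $X_t=f(X_{t-1},S_t)$ when an auxiliary variable modulates them. Chen et al.\ \cite{Chen} allow mixing over a finite window, under a variability condition and with a conclusion that is conditional on past observations. In continuous time, Wang et al.\ \cite{Wang} identify latent diffusions from two environments, but their mixing is instantaneous, as it is in the robustness results of \cite{BS}. We know of no earlier characterisation of identifiability for general nonlinear mixing with hidden state.

This paper gives two such characterisations. In both, a transformation $\Phi$ that preserves the independence of the source is shown to have the form
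\begin{equation}\label{eq:normal}
\Phi=(\tilde\phi_1\times\dots\times\tilde\phi_d)^{-1}\circ Q\circ(\phi_1\times\dots\times\phi_d),
\end{equation}
where $Q$ is a constant orthogonal matrix and the $\phi_i,\tilde\phi_j$ act on single channels. So the Gaussian rotation of linear ICA remains the only obstruction to separation.

Section \ref{sec:problem} sets up two groups of mixing transformations. Theorem \ref{thm:smooth} proves \eqref{eq:normal} for all invertible analytic causal systems, when the source is smooth with non-degenerate initial derivatives. It needs no moments, stationarity, Markov property or bound on the state dimension. Theorem \ref{thm:cde} proves \eqref{eq:normal} for controlled differential equations, which are the transformations described by signature expansions, when the source has finite smoothness. That theorem has one exceptional case, and Proposition \ref{prop:gyro} shows that the exception is real. In both theorems, nothing but independence is assumed of a competing source. Section \ref{sec:robust} derives robustness in the weak topology. Section \ref{sec:appl} treats polynomial demixing by signature moments and the sensor clocks of Example \ref{ex:party}.

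Several ingredients come from elsewhere. Differentiating a nonlinear mixture to make it locally linear is an idea of \cite{Lev,Ehs}, and reading local covariances as a metric appears in \cite{Lev,SC}. Our induction over Taylor coefficients adapts the triangular construction of \cite{Ros}. The proofs of the two main theorems occupy the appendix.

\section{The Problem of Blind Source Separation With Memory}\label{sec:problem}
\noindent
Let $\C_d=C([0,1];\R^d)$, with the uniform norm. A \emph{signal} is a random element of $\C_d$. It is \emph{IC} if its $d$ component processes are independent. For a path $x$ we write
\[
(Jx)(t)=\int_0^t x(s)\,ds\qquad\text{and}\qquad (R_tx)(s)=x(ts).
\]
`Analytic' means real-analytic, that is, given near each point by a convergent power series.

\subsection{Mixing Systems}
We ask that the output up to time $t$ depend analytically on the duration $t$ and on the shape $R_tx$ of the input so far.

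\begin{definition}[System]\label{def:system}
A map $\Phi:\C_d\to\C_e$ is a \emph{system} if there are an analytic map $[0,1]\times\C_d\ni(t,x)\mapsto\Phi_t(x)\in\C_e$ and a function $g:\R^d\to\R^e$ such that
\begin{equation}\label{eq:system}
\Phi_t\circ R_t=R_t\circ\Phi\quad(0\le t\le1),\qquad \Phi_0(x)=g\circ x .
\end{equation}
We call $g$ the \emph{initial map} of $\Phi$. The group of bijections $\Phi$ of $\C_d$ for which $\Phi$ and $\Phi^{-1}$ are systems is denoted by $\fG_d$.
\end{definition}

Since $R_t$ is onto for $t>0$, the family $(\Phi_t)$ is determined by $\Phi$. Hence any identity between systems also holds between their families, for every $t\in[0,1]$.

\begin{example}[State-Space Systems]\label{ex:state}
Let $F$ and $G$ be analytic, let the state $y$ range over an open subset of some $\R^N$, and put
\begin{equation}\label{eq:state}
\dot y=F(y,x),\quad y(0)=y_0,\qquad \Phi(x)=G(y,x).
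\end{equation}
If the solution exists on $[0,1]$ for every $x\in\C_d$, then $\Phi$ is a system. Indeed, $\Phi_t$ is obtained by replacing $F$ with $tF$, and it is analytic by the implicit function theorem. If each $G(y,\cdot)$ is a diffeomorphism of $\R^d$, solving for $x$ gives an equation of the same form for the inverse. If that equation does not explode either, then $\Phi\in\fG_d$. \fin
\end{example}

\begin{definition}[Controlled Differential Equations]
The subgroup $\fH_d\subset\fG_d$ consists of the invertible systems of Example \ref{ex:state} of the form
\begin{equation}\label{eq:cde}
\dot y=\sum\nolimits_{k=1}^dV_k(y)\,x^k,\qquad \Phi(x)=B(y)\,x,\qquad B(y)\in\mathrm{GL}_d .
\end{equation}
\end{definition}

Here one reads $x$ and $\Phi(x)$ as the velocities of $z=Jx$ and $\tilde z=J\Phi(x)$, so that $dy=V(y)\,dz$ and $d\tilde z=B(y)\,dz$. For short paths, $\tilde z$ is a convergent series in the signature of $z$ \cite{Fli}. The group $\fH_d$ contains the instantaneous mixtures $\tilde z=g(z)$ by analytic diffeomorphisms fixing $0$. It also contains path-dependent maps, such as adding $\int z^1dz^2$ to $z^3$. For $d=1$ the state follows a single flow, so the elements of $\fH_1$ are exactly the maps $\tilde z=\kappa(z)$ with $\kappa$ an analytic diffeomorphism of $\R$ fixing $0$.

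\subsection{Identifiability and Rigidity}
Let $\fK$ stand for $\fG$ or $\fH$. An element of $\fK_d$ is \emph{diagonal} if it is a product of $d$ elements of $\fK_1$. It is \emph{monomial} if it is diagonal up to a permutation of the outputs.

\begin{definition}\label{def:ident}
Let $S$ be IC.
\begin{enumerate}
\item[(i)] $S$ is \emph{identifiable in $\fK$} if every $\Phi\in\fK_d$ with $\Phi(S)$ IC is monomial.
\item[(ii)] $S$ is \emph{rigid in $\fK$} if every such $\Phi$ has the form \eqref{eq:normal} with $\phi_i,\tilde\phi_j\in\fK_1$.
\item[(iii)] $S$ has a \emph{Gaussian pair in $\fK$} if, for some $i\ne k$ and $\phi_i,\phi_k\in\fK_1$, the processes $\phi_i(S^i)$ and $\phi_k(S^k)$ are Gaussian with the same covariance function.
\end{enumerate}
\end{definition}

Thus (i) says that whenever $f(S)$ has the law of $\tilde f(\tilde S)$, with $f,\tilde f\in\fK_d$ and $\tilde S$ IC, the map $\tilde f^{-1}\circ f$ is monomial.

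We use the Darmois--Skitovich theorem in the following form: \emph{if $\xi^1,\dots,\xi^d$ are independent real random variables and $\sum a_i\xi^i$ is independent of $\sum b_i\xi^i$, then every $\xi^i$ with $a_ib_i\ne0$ is Gaussian or constant.}

The \emph{graph} of an invertible matrix, or matrix function, $B$ joins column $i$ to row $j$ when $B_{ji}\not\equiv0$. A connected component of it, with columns $I$ and rows $\tilde I$, is a \emph{block}. Invertibility gives $|I|=|\tilde I|$. The block is \emph{trivial} if $|I|=1$ and \emph{mixed} otherwise. In a mixed block of an orthogonal matrix, every row and column has at least two non-zero entries.

\begin{lemma}\label{lem:linear}
Let $B$ be invertible, and let $\xi$ and $B\xi$ both have independent entries, with no entry of $\xi$ constant. Then $\xi^i$ is Gaussian for every column $i$ of a mixed block.
\end{lemma}
\begin{proof}
Suppose that column $i$ has the single non-zero entry $B_{ji}$. The entries of $B\xi$ other than the $j$th then determine $\eta=\sum_{k\ne i}B_{jk}\xi^k$. So $\eta$ is independent both of $\xi^i$ and of $B_{ji}\xi^i+\eta$. No law is invariant under a non-zero shift, so $\eta$ is constant and the block of $i$ is trivial. Darmois--Skitovich applies to all remaining columns.
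\end{proof}

\begin{proposition}\label{prop:criterion}
A signal that is rigid in $\fK$ is identifiable in $\fK$ if and only if it has no Gaussian pair in $\fK$.
\end{proposition}
\begin{proof}
Rotating a Gaussian pair by $\pi/4$ preserves independence and is not monomial. Conversely, suppose that \eqref{eq:normal} preserves independence and is not monomial. Then $Q$ has a mixed block $(I,\tilde I)$, and $U=\phi(S)$ and $QU$ are both IC. Let $\ell$ be a linear combination of point evaluations. By Darmois--Skitovich, $\ell(U^i)$ is Gaussian or constant for $i\in I$. On the block we have $Q\diag(\operatorname{Var}\ell(U^i))=DQ$ with $D$ diagonal. By connectedness, these variances agree for all $i\in I$.
\end{proof}

\section{Blind Inversion for Smooth Sources}\label{sec:smooth}

\begin{definition}[Smooth Source]\label{def:smooth}
An IC signal $S$ is a \emph{smooth source} if its paths are $C^\infty$ and its Taylor coefficients $\xi_n=S^{(n)}_0/n!$ are non-degenerate in this sense: for all $i$ and all $n\ge0$, the law of $\xi^i_n$ given $\xi^i_0,\dots,\xi^i_{n-1}$ is almost surely atomless.
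\end{definition}

The condition holds whenever finitely many initial derivatives always have a joint density. Examples are smooth stationary Gaussian processes with infinite spectrum, their images under smooth maps with non-vanishing derivative, and series $\sum\xi_nt^n$ with independent atomless coefficients $|\xi^i_n|\le2^{-n}$.

\begin{theorem}[Blind Inversion of Causal Systems]\label{thm:smooth}
Every smooth source is rigid in $\fG$. In particular, it is identifiable under all invertible analytic causal mixtures if and only if it has no Gaussian pair in $\fG$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:smooth}. A system acts triangularly on Taylor coefficients, so conditioning on the lower ones leaves a linear ICA problem at each order. This gives \eqref{eq:normal} as an identity of formal series. We then construct the filters from derivatives of $\Phi$ and prove that they are globally invertible.
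\end{proof}

The criterion has the following explicit sufficient form.

\begin{corollary}\label{cor:check}
If $S^i,S^k$ is a Gaussian pair in $\fG$ of a smooth source, then for $l\in\{i,k\}$ and all $n\ge1$:
\begin{enumerate}
\item[(a)] $(\xi^l_0,\dots,\xi^l_n)$ has a positive analytic density on $\R^{n+1}$;
\item[(b)] $\xi^l_n$ is Gaussian given $\xi^l_0,\dots,\xi^l_{n-1}$, with conditional variance $v^l_n$, say;
\item[(c)] $v^i_n/v^i_1$ and $v^k_n/v^k_1$ are deterministic and equal.
\end{enumerate}
Hence the source is identifiable in $\fG$ if every pair violates one of these conditions.
\end{corollary}
\begin{proof}
By \eqref{eq:jet} below, the Taylor coefficients $\eta_0,\dots,\eta_n$ of $\phi_l(S^l)$ are the image of those of $S^l$ under a triangular analytic diffeomorphism. Moreover $\eta_n=g_l'(\xi_0^l)\xi^l_n+P_n(\xi^l_0,\dots,\xi^l_{n-1})$, where $g_l$ is the initial map of $\phi_l$. The $\eta$'s are jointly Gaussian, and non-degenerate by Lemma \ref{lem:zero}. This gives (a) and (b), with $v_n^l=c_n/g_l'(\xi_0^l)^2$. The constant $c_n$ depends only on the common covariance, which gives (c).
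\end{proof}

For example, bounded smooth sources are identifiable. So are Gaussian sources with covariances $\exp(-(t-s)^2/2\lambda_i^2)$ and distinct $\lambda_i>0$, since then $v^i_2/v^i_1=1/(2\lambda_i^2)$.

\begin{remark}[No Finite Smoothness Suffices]\label{rem:finite}
Identify $\R^2$ with $\mathbb C$, and let $S=J^kW$ for a planar Brownian motion $W$. The map $\Phi(x)=(1-\mathrm iJ)^{k+1}(e^{\mathrm it}x)$ lies in $\fG_2$. Integration by parts gives $\Phi(S)=J^k\int_0^\cdot e^{\mathrm it}dW_t$, which has the law of $S$. The initial map of $\Phi$ is the identity, so \eqref{eq:normal} would force $\Phi$ to be diagonal, which it is not. \fin
\end{remark}

\section{Blind Inversion of Controlled Differential Equations}\label{sec:cde}
\noindent
The system in Remark \ref{rem:finite} turns at a speed of its own, which a controlled differential equation cannot do. We now show that $\fH$ is rigid for sources of finite smoothness. The information comes from the errors of short-term prediction at an interior time.

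Fix $\tau\in(0,1)$ and $h>0$, and let $\F=\sigma(S_t:t\le\tau)$. Let $S'$ be a conditionally independent copy of $S$ given $\F$. For $s,r\in[0,1]$ and $0<\eps\le1-\tau$ put
\[
\delta^i_\eps(s)=\eps^{-h}\big(S^i_{\tau+\eps s}-S'^{\,i}_{\tau+\eps s}\big),\qquad
\Gamma_{i,\eps}(s,r)=\tfrac12\E\big[\delta^i_\eps(s)\delta^i_\eps(r)\,\big|\,\F\big].
\]

\begin{definition}[Regular Source]\label{def:regular}
An IC signal $S$ is \emph{regular of order $h$} if, for some $\tau$:
\begin{enumerate}
\item[(R1)] the law of the past $S|_{[0,\tau]}$ has full support in $C([0,\tau];\R^d)$;
\item[(R2)] for some $\gamma>0$, the $\gamma$-H\"older norm of $S$ has moments of all orders;
\item[(R3)] almost surely, for each $i$, we have $\sup_\eps\E[\|\delta^i_\eps\|_\infty^2\,|\,\F]<\infty$, and $\Gamma_{i,\eps}$ converges uniformly as $\eps\to0$ to a kernel $\Gamma_i\not\equiv0$.
\end{enumerate}
The component $S^i$ is \emph{critical} if, on some non-empty open set of its pasts, $\Gamma_i(s,r)$ is almost surely a continuous function of $\int_0^\tau S^i_t\,dt$ and $s\wedge r$ alone.
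\end{definition}

Each $\Gamma_i$ is continuous, symmetric and positive semidefinite, and $\Gamma_i(\cdot,0)=0$. It may be random.

\begin{example}\label{ex:RL}
Let $U^i_t=\eta^i+\int_0^t(t-q)^{h-1/2}dW^i_q$, with independent standard normals $\eta^i$ and Brownian motions $W^i$. Let $S^i=\psi_i(U^i)$, where $\psi_i$ is a $C^2$-diffeomorphism of $\R$ with $\psi_i''$ of polynomial growth. Then $S$ is regular of order $h$, with
\[
\Gamma_i(s,r)=\psi_i'(U^i_\tau)^2\int_0^{s\wedge r}\big((s-q)(r-q)\big)^{h-1/2}dq .
\]
No component is critical if $h\ne\frac12$. For $h=\frac12$, a component can be critical only if $\psi_i$ is affine on some interval. \fin
\end{example}

\begin{theorem}[Blind Inversion of Controlled Differential Equations]\label{thm:cde}
Let $S$ be regular of any order $h>0$, with at most two critical components. Then $S$ is rigid in $\fH$. In particular, with $Z=JS$, it fails to be identifiable in $\fH$ exactly when $\kappa_i(Z^i)$ and $\kappa_k(Z^k)$ are Gaussian with the same covariance for some $i\ne k$ and analytic diffeomorphisms $\kappa_i,\kappa_k$ of $\R$.
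\end{theorem}
\begin{proof}
See Appendix \ref{app:cde}. The conditional cross-covariances of the outputs vanish. To leading order in $\eps$, this makes each mixed block of $B$ orthogonal after rescaling. The antisymmetric part of the next order, an analogue of the expected L\'evy area, then makes it constant.
\end{proof}

The bound on the number of critical components is sharp.

\begin{proposition}[The Rigid Body]\label{prop:gyro}
Let $S=\eta+W$, where $W$ is a Brownian motion in $\R^3$ and $\eta$ is an independent standard normal vector. Then $S$ is regular of order $\frac12$, but it is not rigid in $\fH$.
\end{proposition}
\begin{proof}
Regularity is a case of Example \ref{ex:RL}. Let $[x]$ be the matrix of $u\mapsto x\times u$. Define $\Phi\in\fH_3$ by $\dot y=y[x]$, $y(0)=\mathrm{Id}$ and $\Phi(x)=yx$, so that $y$ stays in $\mathrm{SO}(3)$. Since $S\times S=0$, we have $d\Phi(S)=y\,dW$. By L\'evy's characterisation, $\Phi(S)$ has the law of $S$. For a map of the form \eqref{eq:normal} the products $B_{ji}(B^{-1})_{ij}$ are constant, whereas here they equal $y_{ji}^2$.
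\end{proof}

In mechanical terms, $S$ and $\Phi(S)$ are the angular velocity of a body, measured in the body frame and in the laboratory frame. Both have independent components. The geometry of such pairs of frames goes back to Cartan and Schouten \cite{CS}.

\section{Robust Independent Component Analysis With Memory}\label{sec:robust}
\noindent
The reference topology for robustness in \cite[Sect.~2.2]{Sch} is that of weak convergence. Our theorems give robustness in this topology by a compactness argument. The perturbed signals need no smoothness and no moments.

Let $X_\star=f_\star(S_\star)$ with $f_\star\in\fK_d$. Let $(\Psi_\theta)_{\theta\in\Theta}\subset\fK_d$ be a family of candidate inverses, with $\Theta$ compact metric and $(\theta,x)\mapsto\Psi_\theta(x)$ continuous. Assume that
\[
\Theta_\star=\{\theta:\Psi_\theta\circ f_\star\text{ is monomial}\}\ne\emptyset .
\]
Let $\Delta(\theta,X)$ be the Prokhorov distance between the law of $\Psi_\theta(X)$ and the product of the laws of its components.

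\begin{theorem}[Robustness]\label{thm:robust}
Let $S_\star$ be as in Theorem \ref{thm:smooth} if $\fK=\fG$, or as in Theorem \ref{thm:cde} if $\fK=\fH$, with no Gaussian pair. For each $\eps>0$ there is a $\delta>0$ with the following property. Let $(S,X)$ be any pair of signals whose joint law is within Prokhorov distance $\delta$ of that of $(S_\star,X_\star)$, and let $\Delta(\hat\theta,X)\le\inf_\theta\Delta(\theta,X)+\delta$. Then for some $\theta\in\Theta_\star$, the monomial map $\Pi=\Psi_\theta\circ f_\star$ satisfies
\[
\PP\big(\|\Psi_{\hat\theta}(X)-\Pi(S)\|_\infty>\eps\big)<\eps .
\]
\end{theorem}
\begin{proof}
Otherwise there are counterexamples $(S_n,X_n,\theta_n)$ for $\delta=1/n$, and we may assume $\theta_n\to\theta$. By the continuous mapping theorem, $\Delta$ is jointly continuous in $\theta$ and in the law of $X$. Comparison with a point of $\Theta_\star$ gives $\Delta(\theta,X_\star)=0$, so $\theta\in\Theta_\star$ by identifiability. Then $\Psi_{\theta_n}(X_n)-\Psi_\theta(f_\star(S_n))$ tends to $0$ in law, a contradiction.
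\end{proof}

The perturbations allowed here include weak dependence between the sources, rough sensor noise, small random errors in the initial state, interpolation from fine time grids, and empirical laws of many independent trials.

\section{Applications}\label{sec:appl}

\subsection{Polynomial Demixing From Signature Moments}
The next result gives a version, with memory but without explicit constants, of the extension proposed in \cite[Sect.~6.4]{Sch}. For related independence criteria see \cite{BO,SO}.

Let $\mathfrak{sig}_w(x)_t$ be the iterated integral with word $w$ of the path $s\mapsto(s,Jx(s))$ over $[0,t]$, and let $\langle X\rangle_w=\E\,\mathfrak{sig}_w(X)_1$. Call the family $(\Psi_\theta)$ of Section \ref{sec:robust} \emph{polynomial} if $\Theta\subset\R^p$ is compact and semialgebraic, and each component of $J\Psi_\theta(x)$ is a finite linear combination of the $\mathfrak{sig}_w(x)$ with coefficients polynomial in $\theta$.

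\begin{proposition}
Let $S_\star$ be a smooth source, let $X_\star$ be bounded, and let $(\Psi_\theta)\subset\fG_d$ be polynomial. There are $m\in\mathbb N$, constants $c,\alpha>0$, and a contrast that is polynomial in $\theta$ and $(\langle X\rangle_w)_{|w|\le m}$, whose minimisers $\hat\theta$ over $\Theta$ satisfy
\[
\max_{|w|\le m}|\langle X\rangle_w-\langle X_\star\rangle_w|\le\eps\le1
\quad\Longrightarrow\quad \operatorname{dist}(\hat\theta,\Theta_\star)\le c\,\eps^\alpha .
\]
\end{proposition}
\begin{proof}
The initial value of $S_\star$ is bounded, so $S_\star$ is identifiable by Corollary \ref{cor:check}. The numbers $(J^a\Psi_\theta(x)^i)(1)$, $a\ge1$, determine the path $\Psi_\theta(x)^i$. Let $P_i$ range over monomials in them. By the shuffle identity, each difference
\[
q(\theta,X)=\E\prod\nolimits_iP_i-\prod\nolimits_i\E P_i
\]
is a polynomial in $\theta$ and finitely many signature moments. As $X_\star$ is bounded, all $q(\theta,X_\star)$ vanish exactly when $\Psi_\theta(X_\star)$ is IC, that is, on $\Theta_\star$. By Hilbert's basis theorem, finitely many of them have the same zero set. Collect these in a vector $\mathbf q$ and take $|\mathbf q|^2$ as the contrast.

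The \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR} states that continuous semialgebraic functions $u,v$ on a compact semialgebraic set, with $u^{-1}(0)\subseteq v^{-1}(0)$, satisfy $|v|^N\le c|u|$ for some $N$ and $c$. So $\operatorname{dist}(\theta,\Theta_\star)^N\le c|\mathbf q(\theta,X_\star)|$. Finally, $\mathbf q$ is locally Lipschitz in the moments, uniformly in $\theta$, so every minimiser has $|\mathbf q(\hat\theta,X_\star)|=O(\eps)$.
\end{proof}

\subsection{Unknown Sensor Clocks}
For increasing analytic diffeomorphisms $\lambda_1,\dots,\lambda_d$ of $[0,1]$, let $T_\lambda x=(x^j\circ\lambda_j)_j$. The following covers all three effects in Example \ref{ex:party}, at any strength.

\begin{proposition}
Let $S$ be a smooth source, each of whose Taylor coefficients is bounded. Suppose that $T_\lambda f(S)$ has the law of $T_{\tilde\lambda}\tilde f(\tilde S)$, where $f,\tilde f\in\fG_d$ and $\tilde S$ is IC. Then, up to a permutation, $\Phi=\tilde f^{-1}T_{\tilde\lambda}^{-1}T_\lambda f$ is a product of homeomorphisms of $\C_1$.
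\end{proposition}
\begin{proof}
The map $\Phi$ is a homeomorphism that preserves analytic paths, and $\Phi(S)$ is IC. It acts on Taylor coefficients as in \eqref{eq:jet}, except that the matrix in front of $x_n$ is
\[
B_n(x_0)=D(\tilde g^{-1})(g(x_0))\,C^n\,Dg(x_0),\qquad C=\diag\big(\lambda_j'(0)/\tilde\lambda_j'(0)\big).
\]
Here $g,\tilde g$ are the initial maps of $f,\tilde f$. Condition on the lower coefficients as in Appendix \ref{app:smooth}, Step 2. Bounded atomless laws are not Gaussian, so $B_1$ and $B_2$ have only trivial blocks. The monomial matrix $B_2B_1^{-1}$ is similar to $C$ and so has positive spectrum. It is therefore diagonal, and by continuity it is a constant $D$. Hence $B_n=D^nB_0$ for all $n$, and these matrices have the same trivial blocks.

The median argument for trivial blocks in Appendix \ref{app:smooth}, Step 4, now shows inductively that all Taylor coefficients of each output depend on a single input. The same follows for the outputs themselves, on polynomial paths by analyticity and on all paths by density.
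\end{proof}

\subsection{Extensions and Outlook}
Both main theorems concern the law of the mixture, and assume analytic, globally invertible systems with a fixed initial state. They do not cover pure delays, and they do not contain the results for instantaneous mixing of finite differentiability in \cite{SO,Hal}. Theorem \ref{thm:smooth} continues information analytically from time $0$, so it gives no explicit stability constants. Theorem \ref{thm:cde} requires a common order $h$ for all components. We have not determined whether its Gaussian-pair criterion survives with three or more critical components, where \eqref{eq:normal} can fail. That question, and the extension to rough driving paths, remain open.

\appendix
\section{Technical Lemmas}

\begin{lemma}\label{lem:zero}
Let $\xi$ be a random vector in $\R^N$, each entry of which has an almost surely atomless law given the preceding ones. If $F\not\equiv0$ is analytic on an open box $D$, then $\PP(\xi\in D,\,F(\xi)=0)=0$.
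\end{lemma}
\begin{proof}
Use induction on $N$, and choose $c$ with $F(\cdot,c)\not\equiv0$. Almost surely on $\{\xi\in D\}$, the function $F(\xi^1,\dots,\xi^{N-1},\cdot)$ is non-zero at $c$. It then has countably many zeros, which $\xi^N$ avoids.
\end{proof}

The next lemma is a standard regularity argument for functional equations; see \cite{Jar}.

\begin{lemma}\label{lem:pexider}
Let $f,f_1,f_2:\R^n\to\R$ be measurable and $p$ analytic. If $f(a+b)=f_1(a)+f_2(b)+p(a,b)$ for almost all $(a,b)$, then $f,f_1,f_2$ agree almost everywhere with analytic functions.
\end{lemma}
\begin{proof}
Let $K_r$ be the ball of radius $r$. Given $r$, choose $c$ so that $K_1\cap\{|f_1|>c\}$ and $K_{r+1}\cap\{|f|>c\}$ both have volume below $|K_1|/2$. For almost every $b\in K_r$, the equation then holds at some $a\in K_1$ with $|f_1(a)|,|f(a+b)|\le c$. So $f_2$ is locally essentially bounded. The same holds for $f_1$, and hence for $f$. Integrating in one variable against a bump function gives smooth versions of $f_1$ and $f_2$, and hence of $f$. For these, $\nabla f(b)=\nabla f_1(0)+\nabla_ap(0,b)$. So $f$ is analytic, and then so are $f_1$ and $f_2$.
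\end{proof}

In the remaining two lemmas, $Q$ is an orthogonal $n\times n$ matrix consisting of one mixed block.

\begin{lemma}\label{lem:box}
Let $E$ be a Banach space. Let $\phi_i,\tilde\phi_j:E\to E$ be local homeomorphisms and $H$ a homeomorphism of $E^n$, all fixing $0$. If $\tilde\phi\circ H=Q\circ\phi$, then all $\phi_i$ and $\tilde\phi_j$ are bijective.
\end{lemma}
\begin{proof}
A continuous section of $\phi_i$ over a ball about $0$ is unique if it fixes $0$. So there is a largest open ball, of radius $r_i\in(0,\infty]$, that carries such a section $s_i$. Define $\tilde r_j$ likewise.

The map $H\circ s\circ Q^\top$ is a section of $\tilde\phi$ over the image $K$ under $Q$ of the product of these balls. On each convex slice $\{u\in K:u^j=c\}$, its $j$th component is continuous with values in the discrete set $\tilde\phi_j^{-1}(c)$, hence constant. It therefore defines a continuous section of $\tilde\phi_j$ over the $j$th projection of $K$. This gives
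\[
\tilde r_j\ge\sum\nolimits_i|Q_{ji}|\,r_i,\qquad\text{and by symmetry}\qquad r_i\ge\sum\nolimits_j|Q_{ji}|\,\tilde r_j,
\]
with $0\cdot\infty=0$. All rows and columns of $Q$ have $\ell^1$-norm greater than $1$, so the smallest of the radii is infinite. The image of a global section is open and closed, hence equal to $E$.
\end{proof}

\begin{lemma}\label{lem:static}
Let $g$ be an analytic diffeomorphism of $\R^n$ fixing $0$. Suppose that $\tilde\kappa\circ g-Q\kappa$ is constant near some point, for componentwise local analytic diffeomorphisms $\kappa,\tilde\kappa$. Then $\tilde\kappa\circ g=Q\kappa$ on $\R^n$ for some componentwise analytic diffeomorphisms $\kappa,\tilde\kappa$ of $\R^n$ fixing $0$.
\end{lemma}
\begin{proof}
Let $B=Dg$ and $M=B^{-1}$. Near the given point,
\[
M_{kj}B_{ji}=Q_{jk}Q_{ji}\,\kappa_i'(x^i)/\kappa_k'(x^k).
\]
For $k=i$ this gives $M_{ij}B_{ji}=Q_{ji}^2$ on all of $\R^n$. So $M_{ij}$ and $B_{ji}$ have no zeros when $Q_{ji}\ne0$. Given $i$, choose $j$ and $k\ne i$ with $Q_{ji}Q_{jk}\neq0$, and freeze all variables but $x^i$. The displayed formula extends $\kappa_i'$ to a zero-free analytic function on $\R$. The same argument for $g^{-1}$ extends each $\tilde\kappa_j'$. The assumed identity then holds everywhere. Subtract the values at $0$ and apply Lemma \ref{lem:box}.
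\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}
\noindent
Let $\Phi\in\fG_d$ and let $\tilde S=\Phi(S)$ be IC. Since $R_t\Phi(0)=\Phi_t(0)$, translation by the path $\Phi(0)$ is a diagonal element of $\fG_d$. So we may assume $\Phi(0)=0$.

\subsection*{Step 1: Taylor maps}
Consider any system $\Phi$, with initial map $g$. Let $n\geq1$ and $x(t)=p(t)+x_nt^n+o(t^n)$, where $p(t)=\sum_{k<n}x_kt^k$. By \eqref{eq:system}, $\Phi(x)(t)=\Phi_t(R_tx)(1)$. Therefore
\[
\Phi(x)(t)=\Phi_t(R_tp)(1)+t^nDg(x_0)x_n+o(t^n),
\]
and the first term is analytic in $t$ and $x_{<n}=(x_0,\dots,x_{n-1})$. The Taylor coefficients of the output are thus
\begin{equation}\label{eq:jet}
\tilde x_0=g(x_0),\qquad \tilde x_n=Dg(x_0)\,x_n+P_n(x_{<n})\quad(n\ge1),
\end{equation}
with $P_n$ analytic. We call $\Phi^{[n]}:x_{\le n}\mapsto\tilde x_{\le n}$ the \emph{Taylor maps} of $\Phi$.

Systems are closed under composition and under forming $(x,w)\mapsto D\Phi(x)w$. By compactness of a segment, they are also closed under forming $x\mapsto\int_0^1\Psi(rx,x)\,dr$. The Taylor maps undergo the same operations. Moreover,
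\begin{equation}\label{eq:identity}
\text{two systems with the same Taylor maps are equal.}
\end{equation}
Indeed, their outputs on a polynomial path are analytic on $[0,1]$, and such paths are dense.

\subsection*{Step 2: Conditioning}
Let $\tilde\xi_n$ be the Taylor coefficients of $\tilde S$, and put $B=Dg$ and $M=B^{-1}$. The Taylor maps of $\Phi$ are diffeomorphisms, so $\xi_{<n}$ and $\tilde\xi_{<n}$ generate the same $\sigma$-algebra. Given this $\sigma$-algebra, the entries of $\xi_n$ are independent, and the law of $\xi^i_n$ depends only on $\xi^i_{<n}$. The same holds for $\tilde\xi_n$.

By Lemma \ref{lem:zero}, $B(\xi_0)$ almost surely has the graph of the function $B$. So \eqref{eq:jet} and Lemma \ref{lem:linear} show that, for each mixed block $(I,\tilde I)$ and each $n\ge1$, the vectors $\xi_n^I$ and $\tilde\xi_n^{\tilde I}$ are conditionally Gaussian.

\subsection*{Step 3: The initial map}
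We claim that $\tilde\kappa\circ g=Q\kappa$, where $Q$ is orthogonal with the same graph as $B$, and $\kappa,\tilde\kappa$ are componentwise analytic diffeomorphisms fixing $0$. The map $g$ is a product over the blocks. On a trivial block $(\{i\},\{j\})$, take $\kappa_i=g_j$, $\tilde\kappa_j=\mathrm{id}$ and $Q_{ji}=1$.

Now restrict to a mixed block. Let $\sigma_i(\xi_0^i)^2$ and $\tilde\sigma_j(\tilde\xi_0^j)^2$ be the conditional variances of $\xi^i_1$ and $\tilde\xi^j_1$; they are positive and finite. With $\Sigma=\diag(\sigma_i)$ and $\tilde\Sigma=\diag(\tilde\sigma_j)$, almost surely
\begin{equation}\label{eq:metric}
B\Sigma^2B^\top=\tilde\Sigma^2,\qquad\text{that is,}\qquad B_{ji}\sigma_i^2=\tilde\sigma_j^2M_{ij}.
\end{equation}
So there is a point $a$ in the support of $\xi_0^I$ such that, on a box about $a$, the functions $q_{ji}=B_{ji}/M_{ij}$ are analytic and positive for all edges.

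Given $i$, choose $k\ne i$ sharing a neighbour $j$ with $i$. Then $\sigma_i^2=\sigma_k^2\,q_{jk}/q_{ji}$ almost surely on the box. By Fubini's theorem we can freeze all coordinates but the $i$th. This gives a positive analytic version of $\sigma_i$ near $a^i$. In the same way, $\tilde\sigma_j$ has such a version near $g_j(a)$. By Lemma \ref{lem:zero}, these versions satisfy \eqref{eq:metric} identically near $a$.

Take $\kappa_i'=1/\sigma_i$ and $\tilde\kappa_j'=1/\tilde\sigma_j$. Then $\tilde\kappa\circ g\circ\kappa^{-1}$ is a local Euclidean isometry, hence affine. Lemma \ref{lem:static} proves the claim.

\subsection*{Step 4: Higher orders}
We construct analytic diffeomorphisms $\kappa_i^{[n]},\tilde\kappa_j^{[n]}$ of $\R^{n+1}$, fixing $0$, with
\begin{equation}\label{eq:formal}
\tilde\kappa^{[n]}\circ\Phi^{[n]}=Q\,\kappa^{[n]} .
\end{equation}
Here $Q$ acts on the component index. Step 3 is the case $n=0$. Assume the case $n-1$, and use the coordinates
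\[
u^i=\kappa_i^{[n-1]}(x^i_{<n}),\qquad w^i=\kappa_i'(x_0^i)\,x_n^i,
\]
together with their analogues for the output. By \eqref{eq:jet}, $\Phi^{[n]}$ becomes $\tilde u=Qu$ and $\tilde w=Qw+p(u)$, where $p$ is analytic and $p(0)=0$.

Evaluate these coordinates at the source. Let $m_i(u^i)$ and $\tilde m_j(\tilde u^j)$ be the conditional medians of $w^i$ and $\tilde w^j$, taking midpoints if they are not unique. Medians commute with shifts, and in a mixed block they are means by Step 2. Hence, almost surely,
\begin{equation}\label{eq:median}
\tilde m_j\big((Qu)^j\big)=\sum\nolimits_iQ_{ji}\,m_i(u^i)+p_j(u)\qquad\text{for all }j .
\end{equation}
We show that \eqref{eq:median} has an analytic solution valid for every $u$.

On a trivial block $(\{i\},\{j\})$, equation \eqref{eq:median} shows that $p_j(u)$ is almost surely unchanged when the $u^k$ with $k\ne i$ are resampled. By Lemma \ref{lem:zero}, applied in the original coordinates, $p_j$ depends on $u^i$ only. We may then replace $m_i$ by $0$ and $\tilde m_j$ by $p_j$.

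On a mixed block, apply Darmois--Skitovich to linear functionals of $\tilde u=Qu$. It shows that the vectors $u^i$, $i\in I$, are Gaussian, and they are non-degenerate by Lemma \ref{lem:zero}. Suppose that $Q_{ji}Q_{jk}\ne0$ with $i\ne k$. Freeze all variables except $u^i$ and $u^k$ at suitable values. Then \eqref{eq:median} holds Lebesgue-almost everywhere, and Lemma \ref{lem:pexider} gives analytic versions of $m_i,m_k$ and $\tilde m_j$. This covers all indices of the block. The versions satisfy \eqref{eq:median} almost surely, hence identically.

Now $\kappa_i^{[n]}=(u^i,\,w^i-m_i(u^i)+m_i(0))$ and its analogue $\tilde\kappa_j^{[n]}$ satisfy \eqref{eq:formal}.

\subsection*{Step 5: Construction of the filters}
By \eqref{eq:formal} and \eqref{eq:identity}, the outputs of each block depend only on its inputs. So $\Phi$ is a product of invertible systems, one per block. A trivial block is already of the form \eqref{eq:normal}. We may therefore assume that $Q$ is a single mixed block.

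For each edge, define operators on $\C_1$ by
\[
\ell_{ji}(x)=Q_{ji}^{-1}\big(D\Phi(x)\big)_{ji},\qquad
\mu_{ij}(x)=Q_{ji}^{-1}\big(D\Phi^{-1}(\Phi(x))\big)_{ij}.
\]
Both are systems, jointly in $x$ and in the path they act on. Fix $n$ and write $A_i=D\kappa_i^{[n]}$ and $\tilde A_j=D\tilde\kappa_j^{[n]}$. By \eqref{eq:formal}, the Taylor maps of the two operators are
\[
\tilde A_j(\tilde x^j)^{-1}A_i(x^i)\qquad\text{and}\qquad A_i(x^i)^{-1}\tilde A_j(\tilde x^j).
\]
In particular $\ell_{ji}(x)$ and $\mu_{ij}(x)$ are mutually inverse, by \eqref{eq:identity}.

Put $A_*=A_1(0)$. Multiplying the operators $\ell(0)$ and $\mu(0)$ along paths in the graph gives linear $T_k,\tilde T_l\in\fG_1$, with Taylor maps $A_*^{-1}A_k(0)$ and $A_*^{-1}\tilde A_l(0)$. For $a\in\C_1$ define
\begin{align*}
\vartheta_i(a)&=T_k\,\mu_{kj}(x)\,\ell_{ji}(x)&&\text{at }x=ae_i,&&\text{for some $j$ and $k\ne i$ with }Q_{ji}Q_{jk}\ne0,\\
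\tilde\vartheta_j(a)&=\tilde T_l\,\ell_{li}(x)\,\mu_{ij}(x)&&\text{at }x=\Phi^{-1}(ae_j),&&\text{for some $i$ and $l\ne j$ with }Q_{ji}Q_{li}\ne0 .
\end{align*}
These definitions do not involve $n$, and their Taylor maps are $A_*^{-1}A_i(a)$ and $A_*^{-1}\tilde A_j(a)$. The systems
\[
\phi_i(a)=\int_0^1\vartheta_i(ra)\,a\,dr,\qquad\tilde\phi_j(a)=\int_0^1\tilde\vartheta_j(ra)\,a\,dr
\]
therefore have the Taylor maps $A_*^{-1}\kappa_i^{[n]}$ and $A_*^{-1}\tilde\kappa_j^{[n]}$. Now \eqref{eq:formal} and \eqref{eq:identity} give
\[
\tilde\phi\circ\Phi=Q\circ\phi,\qquad D\phi_i=\vartheta_i,\qquad D\tilde\phi_j=\tilde\vartheta_j .
\]
These identities, and the invertibility of $\vartheta_i$ and $\tilde\vartheta_j$, pass to the families of Definition \ref{def:system}. So for each $t\in[0,1]$ the maps $\phi_{i,t}$ and $\tilde\phi_{j,t}$ are local diffeomorphisms of $\C_1$. They are bijective by Lemma \ref{lem:box} with $H=\Phi_t$. Their inverses are analytic in $(t,a)$ by the implicit function theorem, and they inherit \eqref{eq:system}. Thus $\phi_i,\tilde\phi_j\in\fG_1$, which proves rigidity. The criterion follows from Proposition \ref{prop:criterion}. \qed

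\section{Proof of Theorem \ref{thm:cde}}\label{app:cde}
\noindent
Let $\Phi\in\fH_d$ be given by \eqref{eq:cde}, and let $\tilde S=\Phi(S)$ be IC. Append $z=Jx$ and $\tilde z=J\Phi(x)$ to the state. For a past $x\in\mathcal P=C([0,\tau];\R^d)$, let $y(x)$ be the state at time $\tau$. It is analytic in $x$. By Gronwall's inequality, $y(x)$ and $\Phi(x)\in L^1$ are also continuous in $x$ for the $L^1$-norm.

Equation \eqref{eq:cde} is unaffected by reparametrising $z$, and it is undone by running $z$ backwards. So $\Orb=y(\mathcal P)$ is the set of states reachable, in any time, from any one of its points. Likewise, if $U\subseteq\mathcal P$ is $L^1$-open, all sufficiently $L^1$-small inputs lead from a given point of $y(U)$ into $y(U)$. The end value of a past can be changed at arbitrarily small cost in $L^1$. By (R1), therefore,
\begin{equation}\label{eq:support}
\begin{gathered}
\text{a continuous identity that holds for $(y(S),S_\tau)$ almost surely}\\
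\text{on $\{S|_{[0,\tau]}\in U\}$ holds on all of $y(U)\times\R^d$.}
\end{gathered}
\end{equation}
Below, the graph of $B$ is that of its restriction to $\Orb$, and $M=B^{-1}$. On kernels, $J_1$ and $J_2$ denote integration in the first and second variable.

\subsection*{Step 1: Conditional covariances}
The past of $\tilde S$ also generates $\F$. Given $\F$, the components of $S$ are independent, each with a law that depends only on its own past, and the same holds for $\tilde S$. Fix a typical past and work under the conditional law. Constants may depend on this past.

Put $v=S_\tau$, $x(s)=S_{\tau+\eps s}$ and $\tilde x(s)=\tilde S_{\tau+\eps s}$, and define $x'$ from $S'$ in the same way. Then $\tilde x=\Psi_\eps(x):=B(y)x$, where $\dot y=\eps\sum_kV_k(y)x^k$ starts at $y(S)$. This map is analytic in $(\eps,x)$ near $(0,v)$, and
\begin{equation}\label{eq:expand}
\Psi_\eps(x)=Bx+\eps\sum\nolimits_k(Jx^k)\,(V_kB)\,x+O(\eps^2),
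\end{equation}
with coefficients evaluated at $y(S)$. Let $A$ be the event that all components of $x$ and $x'$ stay within $\eps^{\gamma/2}$ of those of $v$. By (R2), both $\PP(A^c)$ and $\E[1_{A^c}\|\delta_\eps\|_\infty^2]$ are $O(\eps^p)$ for every $p$.

Let $x^{(i)}$, respectively $x^{\le i}$, be $x$ with its $i$th component, respectively its first $i$ components, taken from $x'$. For bounded $F$ and $H$ we have the resampling identity (cf.\ \cite{Cha})
\[
\operatorname{Cov}(F(x),H(x))=\tfrac12\sum\nolimits_i\E\big[\big(F(x)-F(x^{(i)})\big)\big(H(x^{\le i-1})-H(x^{\le i})\big)\big].
\]
To prove it, telescope $\E[F(x)(H(x)-H(x'))]$ and exchange $x^i$ with $x'^{\,i}$ in the $i$th term.

Take for $F$ and $H$ the increments $\tilde x^j(s)-\tilde x^j(0)$ and $\tilde x^l(r)-\tilde x^l(0)$, clipped to $[-1,1]$. Let $C_{jl}(s,r)$ be their covariance divided by $\eps^{2h}$. Then \emph{the matrix $C$ is diagonal}, and $C_{jj}$ depends only on the past of $\tilde S^j$. On $A$ the clipping is inactive for small $\eps$. So for every $p$, uniformly in $s$ and $r$,
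\begin{equation}\label{eq:cov}
C_{jl}(s,r)=\tfrac12\sum\nolimits_i\E\big[1_A\,(\Lambda_{ji}\delta^i_\eps)(s)\,(\Lambda'_{li}\delta^i_\eps)(r)\big]+O(\eps^p).
\end{equation}
Here $\Lambda_{ji}$ and $\Lambda'_{li}$ are averages of the partial derivatives $\partial_i\Psi^j_\eps$ and $\partial_i\Psi_\eps^l$ over inputs within $O(\eps^{\gamma/2})$ of $v$. By \eqref{eq:expand}, they differ by $o(\eps)$ in operator norm from the entries of $L_\eps=D\Psi_\eps(v)$. With (R3) this gives
\begin{equation}\label{eq:cov2}
C=(L_\eps\otimes L_\eps)\diag(\Gamma_{i,\eps})+o(\eps),
\end{equation}
where the first term denotes the covariance kernel of $L_\eps\delta_\eps/\sqrt2$.

\subsection*{Step 2: A mixed block to leading order}
Letting $\eps\to0$ in \eqref{eq:cov2} gives
\begin{equation}\label{eq:lead}
B\diag(\Gamma_i)B^\top=\diag(\tilde\Gamma_j),
\end{equation}
where $\tilde\Gamma_j$ depends only on the past of $\tilde S^j$. Put $\sigma_i^2=\int_0^1\Gamma_i(s,s)\,ds>0$, and define $\tilde\sigma_j$ likewise. Then \eqref{eq:metric} holds almost surely.

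Fix a mixed block $(I,\tilde I)$. The analytic functions $B_{ji}\circ y$ on its edges are all non-zero on a dense open subset of $\mathcal P$. By (R1) and \eqref{eq:metric}, there is a past $x^*$ at which all $q_{ji}=B_{ji}/M_{ij}$ on these edges are finite and positive. They remain so on a product $U=\prod_lU_l$ of $L^1$-balls about $x^*$. As in Appendix \ref{app:smooth}, Step 3, freezing the other components gives a positive analytic version of $\sigma_i$ on $U_i$, for each $i\in I$. If $i\ne k$ share the neighbour $j$, then by (R1)
\[
\sigma_i(x^i)^2=\sigma_k(x^k)^2\,(q_{jk}/q_{ji})(y(x))\qquad\text{for all }x\in U .
\]
For any sufficiently short interval $K$, we can choose all $x^l\in U_l$ with $l\ne i$ to vanish on $K$. Then $y(x)$ depends on $x^i|_K$ only through its integral. So $D\sigma_i$ annihilates the continuous functions of mean zero supported in $K$. As $K$ varies, these span all continuous functions of mean zero. Since $U_i$ is convex, $\sigma_i$ is an analytic function of $z^i=\int_0^\tau x^i$ alone.

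The past of $\tilde S$ also has full support. The same argument for $\Phi^{-1}$ makes $\tilde\sigma_j$ an analytic function of $\tilde z^j$, on an $L^1$-neighbourhood of $\Phi(x^*)$. After shrinking $U$, the matrix
\[
Q(y)=\tilde\Sigma(\tilde z)^{-1}B_{\tilde II}(y)\,\Sigma(z)
\]
is orthogonal on $y(U)$, and its entries on edges do not vanish. By \eqref{eq:lead} and connectedness, the kernels $\Gamma_i/\sigma_i^2$, $i\in I$, coincide almost surely for pasts in $U$. They are also independent on this product set. So they equal one deterministic kernel $\Gamma\not\equiv0$.

\subsection*{Step 3: A mixed block to the next order}
Replace the input $x^i$ by $x^i/\sigma_i(z^i)$ for $i\in I$, and the output $\tilde x^j$ by $\tilde x^j/\tilde\sigma_j(\tilde z^j)$ for $j\in\tilde I$. In the new variables the block reads $\tilde x^{\tilde I}=Q(y)x^I$. The vector fields become $\hat V_k=\sigma_kV_k$ for $k\in I$, and $\hat V_k=V_k$ otherwise. In this step $v$ denotes the rescaled input at time $\tau$. Put
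\[
\Omega_k=Q^\top\hat V_kQ,\qquad\Omega_v=\sum\nolimits_{k=1}^dv^k\Omega_k,\qquad N_v\zeta=\sum\nolimits_{k\in I}\zeta^k\,\Omega_kv^I .
\]
The $\Omega_k$ are skew-symmetric. As in \eqref{eq:expand}, the derivative of the block with respect to its own inputs is
\[
w\longmapsto Q\big[w(s)+\eps s\,\Omega_vw(s)+\eps N_v(Jw)(s)\big]+o(\eps).
\]
Its derivatives with respect to the other inputs are $O(\eps)$, so they contribute $O(\eps^2)$ to its covariance.

The substitutions act on each component separately. Hence, by the chain rule and \eqref{eq:cov2}, the displayed operator maps a diagonal kernel converging to $\Gamma\cdot\mathrm{Id}$ to a kernel that is diagonal up to $o(\eps)$. Conjugate by $Q$ and take the skew-symmetric part $\sk$ of the resulting matrix. Both diagonal kernels drop out exactly. Dividing by $\eps$ and letting $\eps\to0$ leaves
\begin{equation}\label{eq:area}
(s-r)\,\Gamma(s,r)\,\Omega_v+(J_1\Gamma-J_2\Gamma)(s,r)\,\sk N_v=0 .
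\end{equation}
By \eqref{eq:support}, this holds for all $y\in y(U)$ and all $v\in\R^d$.

Since $(s-r)\Gamma\not\equiv0$, the choice $v=e_k$ gives $\Omega_k=0$ for $k\notin I$. Suppose that the tensor $\omega_{kab}=(\Omega_k)_{ab}$, with $k,a,b\in I$, is non-zero at some $y$. Then \eqref{eq:area} provides a constant $\beta$ with
\begin{equation}\label{eq:beta}
J_1\Gamma-J_2\Gamma=\beta\,(s-r)\,\Gamma\qquad\text{and}\qquad\Omega_v=-\beta\sk N_v\ \text{ for all }v .
\end{equation}
As $(N_{e_k})_{ab}=\omega_{bak}$, the second equation says that
\[
(2+\beta)\,\omega=\beta c,\qquad\text{where }c_{kab}=\omega_{kab}+\omega_{abk}+\omega_{bka}.
\]
Summing cyclically gives $(1-\beta)c=0$. So either $\beta=1$, or $c=0$ and $\beta=-2$.

\emph{The case $\beta=1$.} Here $\omega=c/3$ is totally antisymmetric, so $|I|\ge3$. Applying $\partial_s\partial_r$ to the first equation in \eqref{eq:beta} gives $(s-r)\,\partial_s\partial_r\Gamma=0$ in distributions. So the increment of $\Gamma$ over the rectangle $[r,s]\times[0,r]$ vanishes. Since $\Gamma(\cdot,0)=0$, this means $\Gamma(s,r)=\Gamma(r,r)$ for $s\ge r$. All components in $I$ are then critical, contrary to the hypothesis.

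\emph{The case $\beta=-2$.} Put $p(r)=\int_0^r\Gamma(q,r)\,dq$ and $f(r)=J_1J_2\Gamma(r,r)$, so that $f'=2p$. As $s\to r$,
\[
(J_1\Gamma-J_2\Gamma)(s,r)=p(r)-p(s)+2(s-r)\,\Gamma(r,r)+o(s-r).
\]
So \eqref{eq:beta} gives $p'(r)=4\Gamma(r,r)$, and hence $f''(r)=8\Gamma(r,r)$. The Cauchy--Schwarz inequality for $\Gamma$ reads $p^2\le f\,\Gamma(r,r)$, which is $2f'^2\le ff''$. Thus $1/f$ is concave wherever $f>0$. But $f$ is convex, $f\not\equiv0$ and $f(0)=f'(0)=0$. So $\{f>0\}$ is an interval $(a,1]$, and $1/f\to\infty$ at $a$. This is impossible for a concave function.

We conclude that $V_kQ=0$ on $y(U)$ for all $k$.

\subsection*{Step 4: The mixed block is instantaneous}
Restart the system at $y(x^*)$. Along every small input, $Q$ is constant. With $\kappa_i'=1/\sigma_i$ and $\tilde\kappa_j'=1/\tilde\sigma_j$, so is $\tilde\kappa(\tilde z^{\tilde I})-Q\kappa(z^I)$.

For $a\in\R^I$, let $g(a)$ be the value of $\tilde z^{\tilde I}$ reached by the constant input in the directions $I$ that brings $z^I$ to $a$. Then $g$ is analytic, and $\tilde z^{\tilde I}=g(z^I)$ at the end of every small input. By analyticity this holds at the end of every input, that is, on $\Orb$. In particular $g(0)=0$. The same argument for $\Phi^{-1}$ provides an analytic inverse of $g$. By Lemma \ref{lem:static}, the outputs $\tilde I$ depend only on the inputs $I$, through a map of the form \eqref{eq:normal} with filters in $\fH_1$.

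\subsection*{Step 5: The trivial blocks}
Order the outputs so that the trivial blocks are $(\{j\},\{j\})$ for $j\in T$. They read $\tilde x^j=b_j(y)x^j$. We claim that
\begin{equation}\label{eq:invariance}
V_kV_j^{m-1}b_j=0\ \text{ on }\Orb\qquad\text{for all }j\in T,\ k\ne j,\ m\ge1 .
\end{equation}
This is the output-invariance condition of geometric control theory \cite{Isi}. Suppose it fails, and let $m$ be minimal over all $j$ and $k$. In the setting of Step 1, we then have $\frac{d}{ds}(V_j^qb_j)=\eps x^jV_j^{q+1}b_j$ for $j\in T$ and $q<m-1$. Integrating $m$ times gives, for $k\ne j$ and uniformly over inputs within $O(\eps^{\gamma/2})$ of $v$,
\[
\partial_k\Psi_\eps^j=\eps^m\big(c_{jk}J^m+o(1)\big),\qquad c_{jk}=(v^j)^m\,V_kV_j^{m-1}b_j .
\]
By Step 4, $\partial_j\Psi^l_\eps=0$ for $j\in T$ and $l\notin T$; in that case put $c_{lj}=0$. For $j\in T$ and $l\neq j$, dividing \eqref{eq:cov} by $\eps^m$ yields
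\[
\sum\nolimits_{k\ne j}B_{lk}\,c_{jk}\,J_1^m\Gamma_k+b_j\,c_{lj}\,J_2^m\Gamma_j=0 .
\]
The matrix $(B_{lk})_{l,k\ne j}$ is invertible, so each $c_{jk}J_1^m\Gamma_k$ is a scalar multiple of $J_2^m\Gamma_j$. By \eqref{eq:support}, some $c_{jk}$ is non-zero with positive probability. On that event, $J_1^{2m}\Gamma_k$ is a multiple of the symmetric kernel $J_1^mJ_2^m\Gamma_j$.

With $K=J^{2m}$, this says that $K\Gamma_k=\Gamma_kK^*$ on $L^2[0,1]$. So $K^*$ is symmetric for the semi-inner product $\langle\Gamma_k\cdot,\cdot\rangle$. Writing $|\cdot|$ for its seminorm, repeated use of Cauchy--Schwarz gives
\[
|K^*u|\le\big|(K^*)^{2^n}u\big|^{2^{-n}}\,|u|^{1-2^{-n}}\longrightarrow0,
\]
because $K$ has spectral radius $0$. As $K$ is injective, $K^*$ has dense range. Hence $\Gamma_k=0$, contrary to (R3). This proves \eqref{eq:invariance}.

Finally, for $y\in\Orb$ consider the analytic function $a\mapsto b_j\big(e^{(a-z^j)V_j}y\big)$ on $\R$. It does not change when $y$ follows the flow of $V_j$. By \eqref{eq:invariance}, the other flows preserve its Taylor coefficients at $a=z^j$, so they do not change it either. It is therefore the same function for all $y\in\Orb$. Setting $a=z^j$ shows that $b_j$ is a function of $z^j$ alone.

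Thus $\Phi$ is a product over its blocks, and the trivial factors lie in $\fH_1$. Together with Step 4 this proves rigidity. The criterion follows from Proposition \ref{prop:criterion}. \qed

\end{document}
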